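# A Short Proof of the Period Eight Theorem for the Nash Map in Matching Pennies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Becker, Chakrabarti, Geller, Kitchens and Misiurewicz described the iterates of Nash's better response map in Matching Pennies with payoffs $\pm1$. The equilibrium repels, every other point is attracted to one orbit of period eight, and the intersection of the images of the strategy square is a union of unstable manifolds. We give a short, self-contained proof of all eleven parts of their theorem. After a fractional linear change of one coordinate, the map is expressed through the single concave function $t/(1+t)$. Global attraction then follows from one monotone sequence, and the description of the unstable manifolds from one order relation.

## 1 Introduction

Nash [1951] obtained equilibria of a finite game as the fixed points of a continuous map. Under this map each player adds weight to the pure strategies that would do better than the current mixture, and then renormalizes. The map can also be read as a rule by which two populations revise their play, and one may ask where repeated revision leads.

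For Matching Pennies, the simulations of Skyrms [1990] suggested that it leads to the equilibrium. Becker, Chakrabarti, Geller, Kitchens and Misiurewicz [2007], cited below as BCGKM, proved that it leads instead to a cycle of length eight, and they determined the global dynamics. Their example belongs to the elliptic class in the classification of $2\times2$ games reported by Kitchens [2008]. Geller, Kitchens and Misiurewicz [2010] studied attracting invariant curves in a family of Nash maps close to the identity.

The proof in BCGKM is the only one known to us. It has three main steps.

- Injectivity is obtained from the Jacobian, the images of the boundary curves of a quadrant, and a theorem of Derrick [1973] on maps of Jordan domains.
- For attraction, a return map is written out as a pair of rational functions. Its domain is cut in two, the signs of two polynomials of degrees four and five are determined, and the possible itineraries are examined.
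- The boundary of the limiting set is identified by linearizing the return map near a saddle.

The purpose of this note is to replace these steps with elementary monotonicity arguments. Injectivity follows from the direction in which each player responds to the other. Attraction follows by comparing a trajectory with that of one corner of the domain of the return map: the ratio of their first coordinates never decreases. The boundary is identified by an order relation that backward iteration preserves. Beyond elementary analysis and point set topology we use only invariance of domain.

We keep from BCGKM the eight regions, the quarter-turn symmetry, the return map, and the outline of the argument that locates the limits of backward trajectories. Several other devices are familiar from elsewhere. Taking reciprocals is the usual way to solve the Beverton–Holt recurrence. Our injectivity argument is an elementary case of the univalence principle of Gale and Nikaidô [1965]. Lemma 3 is an invariant cone argument of the kind used for competitive planar maps (see Smith [1998]). No result from these works is assumed.

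Section 2 states the theorem, Section 3 proves it, and Section 4 contains closing remarks.

## 2 Nashing Pennies Again

Let the Row and Column players use the mixed strategies $\bar x=(x,1-x)$ and $\bar y=(y,1-y)$. Row receives $\bar xM\bar y^T$ and Column receives its negative, where

$$M=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

With $e_1,e_2$ the standard basis vectors, the gains from switching to the $i$th pure strategy are

$$\alpha_i=\max\{0,(e_i-\bar x)M\bar y^T\},\qquad \beta_i=\max\{0,-\bar xM(e_i-\bar y)^T\}.$$

The *Essential Nash map* on $[0,1]^2$ is

$$n(x,y)=\left(\frac{x+\alpha_1}{1+\alpha_1+\alpha_2},\ \frac{y+\beta_1}{1+\beta_1+\beta_2}\right).$$

Call $c=(1/2,1/2)$ the *center*. Eight *borders* $B_j$, indexed modulo 8, run from $c$ to the edge of the square. The first two are

$$B_0:\ x=\tfrac12,\ \ \tfrac12\le y\le1,\qquad\qquad B_1:\ x=1-\tfrac1{4y},\ \ \tfrac12\le y\le 1,$$

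and $B_{j+2}$ is $B_j$ turned clockwise about $c$ through a right angle. The closed set between $B_j$ and $B_{j+1}$ is the *region* $R_j$. In the compass notation of BCGKM, $R_0$ is NNE, $R_1$ is ENE, and so on.

Put $\Omega=\bigcap_{k\ge0}n^k([0,1]^2)$. Once $n$ is known to be injective, $\Omega$ is the set of points whose backward iterates all exist. The *unstable manifold* of a point $q$ fixed by $n^8$ is then

$$W^u(q)=\{z\in\Omega:\ n^{-8k}(z)\to q\text{ as }k\to\infty\}.$$

We number the properties as BCGKM do.

**Theorem 1 (BCGKM).**

1. *The map $n$ sends $[0,1]^2$ continuously into itself, and homeomorphically onto $n([0,1]^2)$.*
2. *For every $j$, $n$ embeds $R_j$ in $R_{j+1}$, and $n^8(R_j)\subset R_j$.*
3. *For every $j$, $n$ embeds $B_j$ in $B_{j+1}$, and $n^8(B_j)\subset B_j$.*
4. *The only fixed point of $n$ is $c$, and it repels.*
5. *The points $p_0,\dots,p_7$ given by*
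$$(\tfrac12,\tfrac34),\ (\tfrac23,\tfrac34),\ (\tfrac34,\tfrac12),\ (\tfrac34,\tfrac13),\ (\tfrac12,\tfrac14),\ (\tfrac13,\tfrac14),\ (\tfrac14,\tfrac12),\ (\tfrac14,\tfrac23)$$
*form an orbit $P$ of period 8, and $p_j\in B_j$.*
6. *If $z\in B_j\setminus\{c\}$, then $n^{8k}(z)\to p_j$.*
7. *If $z\in R_j\setminus B_j$, then $n^{8k}(z)\to p_{j+1}$.*
8. *For every $z\ne c$ the sequence $n^{8k}(z)$ converges to a point of $P$.*
9. *There are no periodic points outside $P\cup\{c\}$.*
10. *The set $\Omega$ is compact and connected, $c\in\operatorname{int}\Omega$, $P\subset\partial\Omega$, and $n$ maps $\Omega$ homeomorphically onto itself.*
11. *Writing $W^u(P)=\bigcup_jW^u(p_j)$, we have $\Omega=W^u(c)\cup W^u(P)$, $\operatorname{int}\Omega=W^u(c)$ and $\partial\Omega=W^u(P)$.*

## 3 Proofs

We pass to the coordinates $X=2x-1$, $Y=2y-1$ on $Q=[-1,1]^2$. The center becomes $0$. We write $f$ for the map $n$ in these coordinates and keep all other names. With $t^\pm=\max\{0,\pm t\}$, the gains are

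$$\alpha_1=(1-X)Y^+,\quad \alpha_2=(1+X)Y^-,\quad \beta_1=(1-Y)X^-,\quad \beta_2=(1+Y)X^+.$$

Hence $f(X,Y)=(h(X,Y),\,h(Y,-X))$, where $h$ is determined by

$$1-h(a,b)=\frac{1-a}{1+(1-a)b}\quad\text{for } b\ge0,\qquad h(-a,-b)=-h(a,b).\tag{1}$$

Since $h$ is odd, $f$ commutes with the quarter turn $\theta(X,Y)=(-Y,X)$.

**Proof of property 1.** By its definition, $n$ is continuous and takes values in the square. By (1), $h(a,b)$ is strictly increasing in $a$ and nondecreasing in $b$.

Suppose that $f(X,Y)=f(\tilde X,\tilde Y)$ with $X<\tilde X$. Equality of the first components forces $Y>\tilde Y$. But then $h(Y,-X)>h(\tilde Y,-\tilde X)$, a contradiction. So $X=\tilde X$, and the second components give $Y=\tilde Y$. Thus $f$ is injective, and by compactness it is a homeomorphism onto its image. $\square$

We now introduce the function

$$g(t)=\frac t{1+t}\quad(t>-1),\qquad g(\infty)=1.$$

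It is strictly increasing and concave, and $g(0)=0$. We write the points of the first quadrant of $Q$ as

$$\langle u,v\rangle=(g(u),v),\qquad 0\le u\le\infty,\quad 0\le v\le1.$$

The borders $B_0,B_1,B_2$ are then given by $u=0$, $u=v$ and $v=0$. The regions $R_0$ and $R_1$ are given by $u\le v$ and $u\ge v$.

**Lemma 1.** *For $\langle u,v\rangle\in R_0$ and $\langle s,w\rangle\in R_1$, respectively,*

$$f\langle u,v\rangle=\big\langle u+v,\ g^{-1}(g(v)-g(u))\big\rangle,\tag{2}$$

$$\theta f\langle s,w\rangle=\big\langle g(s)-g(w),\ g(s+w)\big\rangle.\tag{3}$$

**Proof.** Let $(X,Y)=\langle u,v\rangle$ be any point of the first quadrant, and let $(X',Y')=f(X,Y)$. Taking reciprocals in (1) gives

$$\frac1{1-X'}=\frac1{1-X}+Y,\qquad \frac1{1+Y'}=\frac1{1+Y}+X,$$

with $X'=1$ when $X=1$. These equations say that $X'=g(u+v)$ and $g(Y')=g(v)-g(u)$. For $u\le v$ this is (2). For $u\ge v$, the identity $g^{-1}(-d)=-g(d)$ gives $-Y'=g(g(u)-g(v))$. Since $\theta(X',Y')=(-Y',X')$, this is (3). $\square$

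Let $R_j'=R_j\setminus B_j$. These eight sets partition $Q\setminus\{0\}$.

**Proof of properties 2 and 3.** Denote the image in (2) by $\langle s,w\rangle$. Then $0\le w\le v\le s$, so the image lies in $R_1$. It lies on $B_1$ exactly when $u=0$, and on $B_2$ when $u=v$. In (3) we have $0\le g(s)-g(w)\le g(s+w)$, so the image lies in $R_0$. It lies on $B_0$ exactly when $s=w$. Since $f$ commutes with $\theta$, it follows that for all $j$

$$f(R_j)\subset R_{j+1},\qquad f(B_j)\subset B_{j+1},\qquad f(R_j')\subset R_{j+1}'.\tag{4}$$

The restrictions of $f$ are embeddings by property 1. $\square$

**Proof of property 4.** We have $f(0)=0$, and by (4) no other point is fixed. By (1), $f(z)=(X+Y,\,Y-X)+O(|z|^2)$ for $z=(X,Y)$. The linear part multiplies lengths by $\sqrt2$, so $|f(z)|\ge\frac43|z|$ near $0$. $\square$

**Proof of property 5.** We have $p_0=\langle0,\frac12\rangle$, $p_1=\langle\frac12,\frac12\rangle$ and $p_{j+2}=\theta^{-1}p_j$. Formula (2) gives $f(p_0)=p_1$ and $f(p_1)=\langle1,0\rangle=p_2$. Symmetry gives the rest. $\square$

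Following BCGKM, put $\zeta=\theta\circ f^2$. Then $\zeta^4=f^8$, and $\zeta$ maps each of the sets $R_j$ and $R'_j$ into itself. By Lemma 1, on $R_0$ we have $\zeta\langle u,v\rangle=\langle U,V\rangle$, where

$$s=u+v,\qquad g(w)=g(v)-g(u),\qquad U=g(s)-g(w),\qquad V=g(s+w).\tag{5}$$

Define

$$\varphi(t)=g(2t),\qquad \rho(u,v)=\frac1{1+u}+\frac1{(1+v)(1+u+v)}.$$

The function $\rho$ is strictly decreasing in each variable. It satisfies $t\rho(t,t)=\varphi(t)$, and in particular $\rho(\frac12,\frac12)=1$.

**Lemma 2.** *On $R_0$ we have $U=u\,\rho(u,v)$ and $V\le\varphi(v)$.*

**Proof.** By (5), $U=g(u)+\big(g(u+v)-g(v)\big)$, which equals $u\rho(u,v)$. Concavity gives $g(v)\le g(u)+g(v-u)$. Hence $w\le v-u$, and so $s+w\le2v$. $\square$

**Proof of property 6.** By (5), $\zeta\langle0,t\rangle=\langle0,\varphi(t)\rangle$ and $\zeta\langle t,t\rangle=\langle\varphi(t),\varphi(t)\rangle$. For $t>0$,

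$$\frac1{\varphi(t)}-2=\frac12\left(\frac1t-2\right),\tag{6}$$

so $\varphi^k(t)\to\frac12$. This settles $B_0$ and $B_1$, and the other borders are rotations of these two. $\square$

**Proof of property 7.** Take $z\in R_0'$ and write $\zeta^k(z)=\langle u_k,v_k\rangle$, so that $u_k>0$. We compare this trajectory with that of the corner $\langle1,1\rangle$. The latter is $\langle m_k,m_k\rangle$, where $m_k=\varphi^k(1)\to\frac12$. Since $\varphi$ is increasing, Lemma 2 gives

$$u_k\le v_k\le m_k,\tag{7}$$

and therefore

$$\frac{u_{k+1}}{u_k}=\rho(u_k,v_k)\ge\rho(m_k,m_k)=\frac{m_{k+1}}{m_k}.$$

Thus $u_k/m_k$ is positive, nondecreasing and at most 1. Hence $u_k$ converges to some $a\in(0,\frac12]$. Passing to the limit in $u_{k+1}/u_k\ge\rho(u_k,m_k)$ gives $1\ge\rho(a,\frac12)$, which forces $a=\frac12$. By (7), $v_k\to\frac12$ as well. So $\zeta^k(z)\to p_1$, and in particular $f^{8k}(z)\to p_1$.

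If $z\in R_j'$ with $1\le j\le7$, then $f^{8-j}(z)\in R_0'$ by (4). Hence $f^{8k}(z)\to f^j(p_1)=p_{j+1}$. $\square$

**Proof of properties 8 and 9.** The sets $R'_j$ cover $Q\setminus\{0\}$, so property 7 implies property 8. If $z\neq0$ is periodic, the sequence $f^{8k}(z)$ returns to $z$ infinitely often. Its limit is therefore $z$, and $z\in P$. $\square$

For the last two properties we need to compare backward trajectories. For points $z=\langle u,v\rangle$ and $\tilde z=\langle\tilde u,\tilde v\rangle$ of $R_0$, write

$$z\prec\tilde z\quad\text{if}\quad v+u<\tilde v+\tilde u\ \text{ and }\ v-u<\tilde v-\tilde u.$$

Equivalently, $|\tilde u-u|<\tilde v-v$. Put $\sigma(z)=u+v$.

**Lemma 3.** *If $z,\tilde z\in R_0$ and $\zeta(z)\prec\zeta(\tilde z)$, then $z\prec\tilde z$ and*

$$\sigma(\zeta(\tilde z))-\sigma(\zeta(z))\le 2g'(\sigma(z))\,\big(\sigma(\tilde z)-\sigma(z)\big).$$

**Proof.** For $a,b\ge0$ let $D(a,b)=g(a+b)-g(a)$. This function increases with $b$ and, by concavity, does not increase with $a$. From (5),

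$$V+U=g(s)+D(w,s),\qquad V-U=g(w)+D(s,w),\qquad g(w)=D(u,v-u).\tag{8}$$

We mark the quantities belonging to $\tilde z$ with a tilde.

The hypothesis gives $\tilde V>V$, so $\tilde s+\tilde w>s+w$. If $\tilde s\le s$, then $\tilde w>w$, and the first identity in (8) gives $\tilde V+\tilde U\le V+U$, contrary to the hypothesis. Hence $\tilde s>s$. The second identity gives $\tilde w>w$ in the same way.

If $\tilde v-\tilde u\le v-u$, then $\tilde u>u$ because $\tilde s>s$. The third identity then gives $\tilde w\le w$, which is false. Hence $z\prec\tilde z$.

Finally, $D(\tilde w,\tilde s)\le D(w,\tilde s)$, so the first identity and concavity give

$$(\tilde V+\tilde U)-(V+U)\le\big(g(\tilde s)-g(s)\big)+\big(g(\tilde s+w)-g(s+w)\big)\le2g'(s)(\tilde s-s).\qquad\square$$

We also use invariance of domain (Brouwer [1912]): *a continuous injection from an open subset of $\mathbb R^2$ into $\mathbb R^2$ has open image.* Thus $f$ maps every open subset of the plane contained in $Q$ to another such set.

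**Proof of properties 10 and 11.** The set $\Omega$ is a decreasing intersection of compact connected sets, so it is compact and connected. Since $f$ is injective, $f(\Omega)=\Omega$, and $f$ is a homeomorphism of $\Omega$. Also $\theta(\Omega)=\Omega$, so $\zeta$ is a homeomorphism of $\Omega$. Because $\zeta$ maps each member of the partition $\{R_j'\}$ into itself, $\zeta^{-1}$ maps $\Omega\cap R_0'$ into itself. Hence (7) applies to each point of this set for every $k$, and

$$u\le v\le\tfrac12\qquad\text{for all }\langle u,v\rangle\in\Omega\cap R_0'.\tag{9}$$

Next we show that $W^u(0)$ is open. Take a small open disc $\Delta$ about $0$ on which $|f(z)|\ge\frac43|z|$, and an open disc $N$ about $0$ contained in the open set $f(\Delta)$. On $N$ the inverse exists and satisfies $|f^{-1}(z)|\le\frac34|z|$. Therefore $W^u(0)=\bigcup_{k\ge0}f^k(N)$, which is open. In particular $0\in W^u(0)\subset\operatorname{int}\Omega$.

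The set $\Gamma=\Omega\setminus W^u(0)$ is thus compact and contains both $\partial\Omega$ and $W^u(P)$. It is invariant under $f^{\pm1}$ and $\theta^{\pm1}$. All that remains is to show that

$$\text{every }z\in\Gamma\text{ belongs to }W^u(P)\text{ and to }\partial\Omega.$$

By (4), some forward iterate of $z$ lies in $R_0'$. Since $f^{-1}$ preserves $W^u(P)$ and $f$ maps $\operatorname{int}\Omega$ into itself, we may assume that $z\in R'_0$. If $z=p_1$, then $z\in W^u(p_1)$, and (9) shows that $z\in\partial\Omega$. So let $z\ne p_1$, and write $z_k=\zeta^{-k}(z)=\langle u_k,v_k\rangle$. By (9), $u_0<\frac12$.

*The point $z$ belongs to $W^u(p_0)$.* By Lemma 2 and (9),

$$\frac{u_k}{u_{k+1}}=\rho(u_{k+1},v_{k+1})\ge\rho(u_{k+1},\tfrac12)\ge1.$$

Hence all $u_k\le u_0$, so these ratios are at least $\rho(u_0,\frac12)>1$, and $u_k\to0$. Every accumulation point of $(z_k)$ is therefore a point $\langle0,t\rangle$ of $\Gamma$ with $t\le\frac12$. If $t<\frac12$, then $\varphi^{-k}(t)\to0$ by (6), so $\langle0,t\rangle$ lies in $W^u(0)$ and not in $\Gamma$. Thus $z_k\to p_0$.

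*The point $z$ belongs to $\partial\Omega$.* Suppose that $z\prec\tilde z$ for some $\tilde z\in\Omega\cap R_0'$, and put $\tilde z_k=\zeta^{-k}(\tilde z)$. By Lemma 3, $z_k\prec\tilde z_k$ for all $k$, and the numbers $\delta_k=\sigma(\tilde z_k)-\sigma(z_k)$ satisfy

$$0<\delta_k\le2g'(\sigma(z_{k+1}))\,\delta_{k+1}.$$

Since $z_k\to p_0$, the factor tends to $2g'(\frac12)=\frac89<1$. Hence $\delta_k\to\infty$, which is impossible because $\delta_k\le2$. So no such $\tilde z$ exists. In particular, the points $\langle u_0,v_0+\varepsilon\rangle$ with $0<\varepsilon\le\frac12$ lie outside $\Omega$, and $z\in\partial\Omega$.

We conclude that $\partial\Omega=\Gamma=W^u(P)$, which contains $P$, and that $\operatorname{int}\Omega=W^u(0)$. $\square$

## 4 Conclusion

Apart from the local behavior at the center, the dynamics are governed by the two formulas of Lemma 1. They show at once how the regions are permuted. They also give the two estimates of Lemma 2, which control forward and backward trajectories, and the order relation of Lemma 3.

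The order relation also describes the shape of $\partial\Omega$. For $0<u\le\frac12$, the point $\langle u,u\rangle$ lies in $\Omega$ by (6), while $\langle u,1\rangle$ does not by (9). So the segment joining them meets $\partial\Omega$. The last proof shows that no two points of $\partial\Omega\cap R'_0$ are related by $\prec$. Hence this set is the graph of a 1-Lipschitz function $v=\gamma(u)$ on $(0,\frac12]$. As $u\to0$, the graph can accumulate only at points $\langle 0,t\rangle$ of $\Gamma$ with $t\le\frac12$, and so only at $p_0$. Thus $\partial\Omega$ is a Jordan curve made of eight arcs, the $j$th of which joins $p_j$ to $p_{j+1}$.

We have used the exact payoffs $\pm1$. They enter through the fact that each border is carried into the next, and we make no claim for rescaled payoffs. It would be interesting to know how far the same coordinates simplify the study of other $2\times2$ games.
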